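\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Wone}{\ensuremath{\mathrm{W}[1]}}
\newcommand{\EEAG}{\textnormal{EEAG}}

\title{How to Resolve Envy When Only Some Goods Are Unlimited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the envy in a fixed allocation can be removed by handing out items from a pool, assuming additive valuations and no cap on the total number of added items. Bentert et al.\ (IJCAI 2025) gave a polynomial-time algorithm for pools in which every item has unlimited supply. We extend their theorem to pools that also contain limited items, with $p$ copies in total. For an instance $I$ with $n$ agents, our algorithm takes $2^{\Oh(p^2\log p)}\, n^{\Oh(\min\{p,\delta\})}\,|I|^{\Oh(1)}$ time. Here $\delta$ bounds the number of agents who value no unlimited item, and the number of outliers in each group of agents who agree on the unlimited items. Thus the problem is polynomial-time solvable for constant $p$ and fixed-parameter tractable in $p$ for constant $\delta$. Without a bound on $\delta$, it is \Wone-hard in $p$, even with two pool items and two valuations of the pool. This answers a question of Bentert et al. For general instances with numbers encoded in binary, an exponent linear in $p$ is necessary under the Exponential Time Hypothesis.
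\end{abstract}

\section{Introduction}

An allocation of indivisible goods often cannot be undone, even when it turns out to be unfair. One remedy is to leave it untouched and compensate the agents with further goods. Bentert, Bredereck, Deltl, Jain, and Kellerhals~\cite{BBDJK} formalized this as \textsc{Envy Elimination by Adding Goods} (\EEAG). Their main theorem gives a polynomial-time algorithm when every item in the pool is available in unlimited quantity and any number of items may be added.

Many pools are only partly of this kind. A charity may be able to issue as many vouchers as it likes while owning just a few bicycles. These few items can be decisive. Take the example from~\cite{BBDJK} of two agents with the same valuation whose bundles differ in value by one. No number of vouchers of value two removes the envy, but a single item of value one does. With more agents, the scarce items have to be placed exactly where the plentiful ones fail, and these places depend on long cycles of comparisons.

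We study the complexity of finding such a placement. Valuations are additive throughout, and the supplies are the only limits on what may be added.

\paragraph{Related work.}
Besides their algorithm for unlimited supplies \cite[Theorem~3]{BBDJK}, Bentert et al.\ give a branching algorithm which is fixed-parameter tractable in the total supply when \emph{all} supplies are finite \cite[Theorem~8]{BBDJK}. They ask whether this remains true for pools with both finite and infinite supplies, with the sum of the finite supplies as the parameter. Lin et al.~\cite{Lin} subsequently studied finite supplies. They showed that one item type is polynomial-time solvable, that two types are NP-complete, and that two agents are weakly NP-complete. Their results do not cover the question about mixed pools. In the completion problems of HV et al.~\cite{HV} and Deligkas et al.~\cite{DEGGI}, the pool is finite and must be allocated entirely.

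Unlimited goods play a role similar to money, for which Halpern and Shah~\cite{HS} characterized the repairable allocations by the absence of positive cycles. Destroying all such cycles with few changes is related to the repair of difference constraints studied by B\'erczi et al.~\cite{BGMM}. Our algorithm uses two known techniques: the encoding of monotone two-variable constraints by cuts, due to Hochbaum and Naor~\cite{HN}, and the branching of Kratsch et al.~\cite{KLMPW} for cuts with several budgets.

\paragraph{Our contributions.}
Let $p$ be the total number of copies of limited items. Call an agent \emph{null} if it values no unlimited item, and group the other agents into \emph{classes} according to their valuations of the unlimited items, up to scaling. The \emph{discord} $\delta$ is the least number such that there are at most $\delta$ null agents and, after removing at most $\delta$ members from each class, no two members of a class have opposite strict preferences between two bundles from the pool. For instance, $\delta=0$ if all agents value the pool items at the same positive face values. The valuations of the initial items do not affect $\delta$.

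Our main result (Theorem~\ref{thm:main}) solves \EEAG{} in time
\[
2^{\Oh(p^2\log p)}\cdot n^{\Oh(\min\{p,\delta\})}\cdot |I|^{\Oh(1)}.
\]
The main theorem of~\cite{BBDJK} is the case $p=0$. Our algorithm also permits negative values. If only one item is limited and $\delta$ is constant, it runs in time polynomial in $|I|+p$.

An exponent of $p$ follows from a direct extension of the ideas in~\cite{BBDJK} (Section~\ref{sec:few}). The main work is to remove $p$ from the exponent (Section~\ref{sec:agree}). An obstruction to envy-freeness may involve all $n$ agents, so it does not single out a few candidates for the next limited item. We show instead that, once the outliers' bundles are guessed, polynomially many utility levels suffice for \emph{all} placements of the limited items at once. Choosing among these levels is a cut problem.

Some assumption on the agents is needed (Section~\ref{sec:disagree}). With one unlimited and one limited item, the problem is \Wone-hard in $p$ even if every agent values the two items at either $(2,1)$ or $(1,2)$. So the question of Bentert et al.\ has a negative answer unless $\mathrm{FPT}=\Wone$, whereas the answer is positive for goods under one common valuation of the pool. Table~\ref{tab:overview} collects the results.

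\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Restriction & Complexity & Reference\\
\midrule
$p=0$ & polynomial & \cite{BBDJK}\\
none & $(n+1)^p|I|^{\Oh(1)}$ & Prop.~\ref{prop:xp}\\
constant $\delta$ & FPT in $p$ & Thm.~\ref{thm:main}\\
constant $\delta$, one limited item & polynomial in $|I|+p$ & Thm.~\ref{thm:main}\\
one pool valuation & FPT in $p$ & Cor.~\ref{cor:identical}\\
one pool valuation, two limited items & strongly NP-hard & Prop.~\ref{prop:np}\\
two pool valuations, one limited item & \Wone-hard in $p$ & Thm.~\ref{thm:w1}\\
one limited item, numbers in binary & no $f(p)|I|^{o(p)}$ time under ETH & Thm.~\ref{thm:eth}\\
\bottomrule
\end{tabular}
\caption{Results for non-negative additive valuations and no budget. Each hardness result uses a single unlimited item.}
\label{tab:overview}
\end{table}

\section{Preliminaries}\label{sec:prelims}

We write $\N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$, and compare vectors componentwise. An instance $I$ has a set $A$ of $n$ agents, a set $P$ of initial items, and a pool $R$ of additional items. Item $r\in R$ has a positive supply $\#(r)\in\N\cup\{\infty\}$. Agent $a$ holds an initial bundle $\sigma(a)\subseteq P$, disjoint from those of the others, and has an additive valuation $v_a\colon P\cup R\to\Z$. We say explicitly when we need non-negative values. Numbers are encoded in binary, and $|I|$ is the encoding length.

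A \emph{pool bundle} is a vector $S\in\N^R$ with $S\le\#$. An \emph{extension} $\rho$ gives each agent $a$ a pool bundle $\rho_a$ such that $\sum_a\rho_a\le\#$. The \emph{gap} from $a$ to $b$ is $\gamma(a,b)=v_a(\sigma(b))-v_a(\sigma(a))$. The extension \emph{resolves envy} if
\begin{equation}\label{eq:ef}
v_a(\rho_a)-v_a(\rho_b)\ge\gamma(a,b)\qquad\text{for all distinct }a,b\in A.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textsc{Envy Elimination by Adding Goods} (\EEAG), without a budget\\[2pt]
\textbf{Input:} Agents with their valuations and initial bundles, and a pool with supplies.\\
\textbf{Question:} Does some extension satisfy~\eqref{eq:ef}?
\end{minipage}}
\end{center}

Let $U\subseteq R$ contain the items of infinite supply, let $L=R\setminus U$, and let $p=\sum_{r\in L}\#(r)$. The set of \emph{limited bundles} is $\B=\{X\in\N^L: X\le\#|_L\}$, so $|\B|\le 2^p$. A \emph{placement} is a family $(X_a)_{a\in A}$ of limited bundles whose sum lies in $\B$.

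An agent is \emph{null} if it values every item of $U$ at zero, and $A_0$ is the set of null agents. In our algorithms, we divide the whole valuation of each other agent $a$ by $\gcd\{|v_a(r)|:r\in U\}$. This does not affect envy, although gaps and values of limited items may become fractional. Non-null agents whose scaled valuations coincide on $U$ form a \emph{class}. We denote the classes by $A_1,\dots,A_q$, and the common valuation of $A_i$ on $U$ by $w_i\in\Z^U$. The extended Euclidean algorithm finds $\beta_i\in\Z^U$ with $w_i\cdot\beta_i=1$ in polynomial time. We set $w_0=\beta_0=0$.

Agents $a$ and $b$ \emph{clash} if there are pool bundles $S,T$ with $v_a(S)>v_a(T)$ and $v_b(S)<v_b(T)$. The \emph{discord} $\delta$ is the least integer such that $|A_0|\le\delta$ and every class becomes clash-free after deleting at most $\delta$ of its members.

Our reductions specify the gaps instead of the initial allocation. Any integer gaps can be realized with non-negative values by giving each agent $b$ one initial item $g_b$ and setting
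\begin{equation}\label{eq:realize}
v_a(g_a)=\max\bigl\{0,\max_{b\ne a}(-\gamma(a,b))\bigr\},\qquad v_a(g_b)=v_a(g_a)+\gamma(a,b)\quad(b\neq a).
\end{equation}

For fixed-parameter tractability (FPT) and \Wone-hardness, see~\cite{book}. We use the following consequence of the Exponential Time Hypothesis (ETH): for some $\varepsilon>0$, 3-SAT with $m$ clauses cannot be solved in $\Oh(2^{\varepsilon m})$ time~\cite{IPZ}.

\section{When Few Copies are Limited}\label{sec:few}

We begin by determining which placements can be completed with unlimited items. The first lemma serves to remove envy between classes. Its device of offering everyone a choice between two bundles comes from the second phase of the algorithm in~\cite{BBDJK}.

\begin{lemma}\label{lem:separate}
One can compute $S_0,\dots,S_q\in\N^U$ in polynomial time such that $w_i\cdot(S_i-S_j)\ge1$ for all $i\in[q]$ and $j\in\{0,\dots,q\}\setminus\{i\}$.
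\end{lemma}

\begin{proof}
Start with empty bundles and process each such pair $(i,j)$ once. If $w_i\cdot w_j\le0$, let $z=w_i$. Otherwise let $z=(w_j\cdot w_j)w_i-(w_i\cdot w_j)w_j$. In the second case $w_i$ and $w_j$ are not parallel, because they are distinct, each has coprime entries, and their inner product is positive. Using the strict Cauchy--Schwarz inequality there, we obtain $w_i\cdot z\ge1$ and $w_j\cdot z\le0$ in both cases.

Write $z=z^+-z^-$ with $z^+,z^-\in\N^U$. For every $\ell\in\{0,\dots,q\}$, add $z^+$ to $S_\ell$ if $w_\ell\cdot z>0$, and add $z^-$ otherwise. Each $S_\ell$ receives a part that $w_\ell$ weakly prefers, so no quantity $w_\ell\cdot(S_\ell-S_{\ell'})$ decreases. The quantity $w_i\cdot(S_i-S_j)$ increases by $w_i\cdot z\ge1$.
\end{proof}

Within a class, a bundle of unlimited items matters only through its common value. We therefore call a pair $o=(y,X)\in\Z\times\B$ an \emph{option} with \emph{level} $y$, and write $v_a(o)=y+v_a(X)$. Limited bundles $(X_a)_{a\in C}$ for a class $C$ are \emph{solvable} if there are levels $y_a\in\Z$ with
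\begin{equation}\label{eq:class}
y_a+v_a(X_a)-y_b-v_a(X_b)\ge\gamma(a,b)\qquad\text{for all distinct }a,b\in C.
\end{equation}
These are the difference constraints $y_a-y_b\ge\lceil\gamma(a,b)+v_a(X_b)-v_a(X_a)\rceil$. Regard the right-hand side as the weight of an arc $(a,b)$. A cycle of positive weight rules out a solution. If there is none, then taking $y_a$ to be the maximum weight of a walk from $a$, possibly without arcs, gives a solution. Hence the Bellman--Ford algorithm tests solvability and finds levels in polynomial time.

\begin{lemma}\label{lem:char}
A placement $(X_a)_{a\in A}$ is the limited part of an envy-resolving extension if and only if
\begin{enumerate}
\item[(a)] $v_a(X_a)-v_a(X_b)\ge\gamma(a,b)$ for all $a\in A_0$ and $b\in A\setminus\{a\}$, and
\item[(b)] $(X_a)_{a\in C}$ is solvable for every class $C$.
\end{enumerate}
If so, such an extension can be computed in polynomial time.
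\end{lemma}

\begin{proof}
Let $\rho$ resolve envy. For null agents, \eqref{eq:ef} is condition~(a). For the class $A_i$, the levels $y_a=w_i\cdot\rho_a|_U$ show~(b).

Conversely, compute levels for every class and put $y_a=0$ for $a\in A_0$. For $i\in\{0,\dots,q\}$, give each $a\in A_i$ the limited bundle $X_a$ and the unlimited items
\[
y_a\beta_i+KS_i+K'\mathbf 1,
\]
where $K,K'\in\N$ remain to be chosen. The term $K'\mathbf 1$ cancels in~\eqref{eq:ef}, and we choose $K'$ so that all vectors $y_a\beta_i+K'\mathbf 1$ are non-negative. Null agents are not envious by~(a), and there is no envy within a class by~\eqref{eq:class}. For $a\in A_i$ and $b\in A_j$ with $i\ge1$ and $j\ne i$, Lemma~\ref{lem:separate} gives
\[
v_a(\rho_a)-v_a(\rho_b)\ge K+y_a-y_b\,(w_i\cdot\beta_j)+v_a(X_a)-v_a(X_b).
\]
Take the least $K\in\N$ for which the right-hand side is at least $\gamma(a,b)$ for all these pairs. All numbers have polynomial length.
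\end{proof}

Each of the $p$ limited copies goes to one of the $n$ agents or stays in the pool. Testing all placements gives the following.

\begin{proposition}\label{prop:xp}
\EEAG{} can be solved in $(n+1)^p\cdot|I|^{\Oh(1)}$ time.
\end{proposition}

If all classes are small, Lemma~\ref{lem:char} also lets us extend the branching algorithm of~\cite{BBDJK}, whatever the number of null agents.

\begin{proposition}\label{prop:branch}
If all values are non-negative and every class has at most $\mu$ members, where $\mu\ge1$, then \EEAG{} can be solved in $(\mu|L|)^p\cdot(|I|+p)^{\Oh(1)}$ time.
\end{proposition}

\begin{proof}
Start from the empty placement. Accept if the current placement $X$ satisfies (a) and (b). Otherwise, let $F$ consist of one null agent $a$ that violates~(a), or of one class that violates~(b). Branch over the at most $\mu|L|$ ways of giving one more available limited copy to a member of $F$. The recursion has depth at most $p$.

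Suppose that a placement $X^*\ge X$ satisfies (a) and (b). If $X^*$ agreed with $X$ on $F$, the violation would persist. For~(b) this is immediate, and for~(a) it follows from $v_a(X^*_b)\ge v_a(X_b)$. So some branch stays below $X^*$, and by induction the algorithm accepts.
\end{proof}

\section{When Most Agents in a Class Agree}\label{sec:agree}

We now handle large classes. Fix a class $C$ and a set $D\subsetneq C$ of \emph{outliers} such that $C'=C\setminus D$ is clash-free. We first order the options, then reduce their number, and finally choose among them by a cut.

Clashes within a class $A_i$ can be read off from options. Every pool bundle defines an option of the same value. Conversely, for large $K'$, the options $(y,X)$ and $(y',X')$ compare in the same way as the pool bundles $(y\beta_i+K'\mathbf1,X)$ and $(y'\beta_i+K'\mathbf1,X')$. Thus $a,b\in A_i$ clash exactly if they have opposite strict preferences between two options. Equivalently, for some $X,X'\in\B$, an integer lies strictly between $v_a(X)-v_a(X')$ and $v_b(X)-v_b(X')$. This can be tested in $|\B|^2|I|^{\Oh(1)}$ time.

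Let $\bar v=\frac1{|C'|}\sum_{a\in C'}v_a$, and let $h(X)=\lfloor\bar v(X)\rfloor$ for $X\in\B$.

\begin{lemma}\label{lem:order}
Let $a\in C'$. If options $o,o'$ satisfy $\bar v(o)\ge\bar v(o')$, then $v_a(o)\ge v_a(o')$. In particular, $0\le v_a(X)-h(X)\le1$ for all $X\in\B$.
\end{lemma}

\begin{proof}
If $v_a(o)<v_a(o')$, then averaging yields $b\in C'$ with $v_b(o)>v_b(o')$, which is a clash. For the second statement, compare $(0,X)$ with $(h(X),0)$ and $(h(X)+1,0)$.
\end{proof}

So, after a shift of the levels, a limited bundle changes each constraint of an agent in $C'$ by at most one, however valuable the bundle is. (A similar split into integral and fractional parts appears in the mixed-integer formulations of Conforti et al.~\cite{CDEW}.) We use this to predict the levels without knowing the placement.

A \emph{frame} consists of one option for each outlier and a nonempty finite set $O$ of options. An assignment of options to $C$ \emph{fits} the frame if the outliers get their prescribed options and all agents in $C'$ get options from $O$.

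\begin{lemma}\label{lem:frames}
In $(n|\B|)^{\Oh(|D|+1)}|I|^{\Oh(1)}$ time, one can compute a list of frames, each with $|O|=\Oh(n^4|\B|)$, with the following property. For all solvable $(X_a)_{a\in C}$, there are levels satisfying~\eqref{eq:class} such that the options $(y_a,X_a)$ fit a frame in the list.
\end{lemma}

\begin{proof}
Substitute $x_a=y_a+h(X_a)$ and $\varphi_a(X)=v_a(X)-h(X)$. Then~\eqref{eq:class} becomes
\begin{equation}\label{eq:shift}
x_a-x_b\ge\omega(a,b):=\lceil\gamma(a,b)+\varphi_a(X_b)-\varphi_a(X_a)\rceil .
\end{equation}
Let $H$ be the digraph on $C$ with an arc $(a,b)$ of weight $g(a,b)=\lceil\gamma(a,b)\rceil-1$ for all $a\in C'$ and $b\in C\setminus\{a\}$. It does not depend on the limited bundles. By Lemma~\ref{lem:order},
\begin{equation}\label{eq:close}
g(a,b)\le\omega(a,b)\le g(a,b)+2\qquad\text{for all arcs of }H.
\end{equation}
If $H$ has a positive cycle, then nothing is solvable and we return the empty list. Otherwise, compute the maximum $g$-weight $\lambda(a,b)$ of a path from $a$ to $b$ in $H$ whenever there is such a path. This includes $\lambda(a,a)=0$ for all $a\in C$. Define
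\begin{align*}
\Sigma_0&=\{\lambda(a,b)+j:\ b\text{ is reachable from }a\text{ in }H,\ j\in\{0,\dots,2n\}\},\\
\Omega&=\{\lceil\gamma(c,b)+\varphi_c(X')-\varphi_c(X)\rceil:\ c\in D,\ b\in C\setminus\{c\},\ X,X'\in\B\},\\
\Sigma_1&=\{0\}\cup(\Omega+\Sigma_0).
\end{align*}
Then $|\Sigma_0|=\Oh(n^3)$ and $|\Sigma_1|=\Oh(n^5|\B|^2)$.

We create one frame for each way of making the following choices. Choose an ordering of $D$. For each $c\in D$ in this order, choose $X_c\in\B$, and choose $x_c$ either from $\Sigma_1$ or from $\Sigma_1+x_{c'}$ for an earlier outlier $c'$. The frame prescribes the option $(x_c-h(X_c),X_c)$ for $c$ and has
\[
O=\bigl\{(x-h(X),X):\ X\in\B,\ x\in\Sigma_0+(\{0\}\cup\{x_c:c\in D\})\bigr\}.
\]
The size and time bounds follow.

Now let $(X_a)_{a\in C}$ be solvable, so that the complete digraph on $C$ with weights $\omega$ has no positive cycle. Let $x_a$ be the maximum $\omega$-weight of a walk from $a$. These numbers satisfy~\eqref{eq:shift}. Among the walks attaining $x_a$, let $W_a$ have the fewest arcs. Then $W_a$ is a path. By optimality, its suffix from any of its vertices $b$ has weight $x_b$, and each of its subpaths has maximum weight among all walks with the same ends.

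Consider a subpath of $W_a$, say from $b$ to $b'$, that lies in $H$. Its $\omega$-weight is at most $\lambda(b,b')+2n$ by~\eqref{eq:close}. It is also at least the $\omega$-weight of a path attaining $\lambda(b,b')$, which is at least $\lambda(b,b')$. So its weight belongs to $\Sigma_0$.

For $a\in C'$, follow $W_a$ until it meets an outlier or ends. This part lies in $H$, so $x_a\in\Sigma_0+(\{0\}\cup\{x_c:c\in D\})$. For $c\in D$, either $W_c$ has no arc and $x_c=0$, or its first arc has a weight in $\Omega$. In the latter case, follow $W_c$ from the head of this arc until it is at an outlier or ends. This shows that $x_c\in\Sigma_1$, or that $x_c\in\Sigma_1+x_{c'}$ for an outlier $c'$ such that $W_{c'}$ has fewer arcs than $W_c$. Ordering $D$ by the number of arcs of $W_c$ therefore yields a frame that the options $(x_a-h(X_a),X_a)$ fit.
\end{proof}

A \emph{network} is a digraph with a source $s$ and a sink $t$ in which each arc is either \emph{rigid} or has a \emph{label} from $\B\setminus\{0\}$. A \emph{cut} is a vertex set that contains $s$, omits $t$, and is left by no rigid arc. Its \emph{cost} is the sum of the labels of the arcs leaving it. The next construction follows Hochbaum and Naor~\cite{HN}.

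\begin{lemma}\label{lem:network}
Given a frame and sets $\B_a\subseteq\B$ for $a\in C'$, one can build a network in $(|I|+|\B|)^{\Oh(1)}$ time whose cuts correspond to the assignments of options that fit the frame, have $X_a\in\B_a$ for all $a\in C'$, and satisfy~\eqref{eq:class} for all pairs with at least one agent in $C'$. The cost of the cut is $\sum_{a\in C'}X_a$.
\end{lemma}

\begin{proof}
Sort $O$ as $o_1,\dots,o_M$ by non-decreasing $\bar v$. By Lemma~\ref{lem:order}, we have $v_a(o_1)\le\dots\le v_a(o_M)$ for all $a\in C'$. Call $o_j$ \emph{admissible} for $a$ if its limited bundle is in $\B_a$ and giving it to $a$ satisfies~\eqref{eq:class} in both directions between $a$ and every outlier.

For each $a\in C'$, create vertices $a^1,\dots,a^{M+1}$ and rigid arcs $(s,a^1)$, $(a^{M+1},t)$, and $(a^{j+1},a^j)$ for $j\in[M]$. A cut then contains exactly $a^1,\dots,a^{j(a)}$ for some $j(a)\in[M]$, and we read this as giving $o_{j(a)}$ to $a$. If $o_j$ is not admissible for $a$, add a rigid arc $(a^j,a^{j+1})$. If $o_j$ is admissible and has limited bundle $X\neq0$, add this arc with label $X$. These arcs enforce admissibility and produce the stated cost.

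Finally, for distinct $a,b\in C'$ and $j\in[M]$, let $i$ be the least index with $v_a(o_i)\ge v_a(o_j)+\gamma(a,b)$, or $i=M+1$ if there is none. Add a rigid arc $(b^j,a^i)$. In a cut, the arc for $j=j(b)$ forces $j(a)\ge i$, so~\eqref{eq:class} holds for $(a,b)$. Conversely, suppose that~\eqref{eq:class} holds for $(a,b)$. For all $j\le j(b)$ we have $v_a(o_{j(a)})\ge v_a(o_{j(b)})+\gamma(a,b)\ge v_a(o_j)+\gamma(a,b)$. Hence $i\le j(a)$, and none of these arcs leaves the set.
\end{proof}

The following is the algorithm of Kratsch et al.~\cite{KLMPW} for multi-budgeted cuts, adapted to vector labels. We include the proof for completeness.

\begin{lemma}\label{lem:cut}
Given a network and $Z\in\B$, one can find a cut of cost at most $Z$, or report that none exists, in $2^{\Oh(p^2\log p)}$ times polynomial time. If $|L|=1$, polynomial time suffices.
\end{lemma}

\begin{proof}
For $|L|=1$, this is the minimum cut problem. In general, give labeled arcs capacity one and rigid arcs infinite capacity, and let $f$ be the maximum flow value. A cut of cost at most $Z$ is left by at most $p$ arcs, so we reject if $f>p$. If $f=0$, there is a cut of cost $0$.

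Otherwise, take $s$-$t$ paths $P_1,\dots,P_f$ that share no labeled arc. Branch over all tuples of sets $\Lambda_1,\dots,\Lambda_f\subseteq\B\setminus\{0\}$ with $\sum_i\sum_{X\in\Lambda_i}X\le Z$. In each branch, make every labeled arc of $P_i$ rigid unless its label is in $\Lambda_i$. If the flow value is still $f$, then a minimum cut is left by exactly one labeled arc of each $P_i$ and by no other arc. Its cost is at most $Z$, and we return it. If the flow value has grown, we recurse.

Let $Q$ be a cut of cost at most $Z$, and let $\Lambda_i$ contain the labels of the arcs of $P_i$ that leave $Q$. This tuple is one of the branches, and $Q$ remains a cut in it. So the algorithm is correct. Every tuple can be described by distributing some of the $p$ limited copies among $p$ slots and assigning each slot to a path. Hence there are at most $(p+1)^{2p}$ branches per call, and the recursion depth is at most $p$.
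\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For additive integer valuations, arbitrary supplies, and no budget, one can decide \EEAG{}, and compute an envy-resolving extension if there is one, in time
\[
2^{\Oh(p^2\log p)}\cdot n^{\Oh(\min\{p,\delta\})}\cdot|I|^{\Oh(1)}.
\]
If $|L|=1$, this can also be done in $(|I|+p)^{\Oh(\delta+1)}$ time.
\end{theorem}

\begin{proof}
Compute all clashes within classes. By trying subsets in order of increasing size, find $\delta$ and a smallest set of outliers for each class. Such a set is a proper subset of its class, since a single agent is clash-free. For the first time bound, stop this search as soon as it shows that $\delta\ge p$, and use Proposition~\ref{prop:xp} instead. Otherwise, we look for a placement satisfying Lemma~\ref{lem:char} in three phases.

\paragraph{Phase 1: Null agents.}
Try all of the at most $|\B|^\delta$ choices of limited bundles for $A_0$ that respect the supplies and satisfy condition~(a) for pairs of null agents. For each non-null agent $b$, let
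\[
\B_b=\{X\in\B:\ v_a(X_a)-v_a(X)\ge\gamma(a,b)\text{ for all }a\in A_0\}.
\]
The rest of condition~(a) says exactly that $X_b\in\B_b$ for all such $b$.

\paragraph{Phase 2: Single classes.}
Say that $Z\in\B$ \emph{suffices} for a class $C$ if there are solvable $(X_a)_{a\in C}$ with $X_a\in\B_a$ and $\sum_{a\in C}X_a\le Z$. To decide this, go through the frames of Lemma~\ref{lem:frames}. Discard a frame unless the outliers' options satisfy~\eqref{eq:class} among themselves, $X_c\in\B_c$ for all $c\in D$, and $\sum_{c\in D}X_c\le Z$. For each remaining frame, use Lemma~\ref{lem:cut} to search the network of Lemma~\ref{lem:network} for a cut of cost at most $Z-\sum_{c\in D}X_c$. Any such cut gives bundles showing that $Z$ suffices. Conversely, if $Z$ suffices, then by Lemmas~\ref{lem:frames} and~\ref{lem:network} some remaining frame has such a cut. We run this test for all classes and all $Z\in\B$.

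\paragraph{Phase 3: Sharing the supply.}
Let $T_0=\{\sum_{a\in A_0}X_a\}$, and for $i\in[q]$ let
\[
T_i=\B\cap\{Y+Z:\ Y\in T_{i-1},\ Z\text{ suffices for }A_i\}.
\]
The choice from Phase~1 extends to a placement satisfying (a) and (b) if and only if $T_q\ne\emptyset$. In that case we trace back such a placement and complete it by Lemma~\ref{lem:char}.

\paragraph{Running time.}
Apart from the calls to Lemma~\ref{lem:cut}, the algorithm takes $(n|\B|)^{\Oh(\delta+1)}|I|^{\Oh(1)}$ time. This also bounds the number and size of these calls. The first bound follows from $|\B|\le2^p$ and $\delta<p$. If $|L|=1$, then $|\B|=p+1$ and each call takes polynomial time, which gives the second bound.
\end{proof}

\begin{corollary}\label{cor:identical}
Suppose that values are non-negative and all agents have the same valuation on $R$, though not necessarily on $P$. Then \EEAG{} is FPT in $p$. If moreover $|L|=1$, it is solvable in time polynomial in $|I|+p$.
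\end{corollary}

\begin{proof}
If some unlimited item has positive value, then $\delta=0$ and Theorem~\ref{thm:main} applies. Otherwise all agents are null, and Proposition~\ref{prop:branch} applies with $\mu=1$. Note that $|L|\le p$.
\end{proof}

The polynomial bound does not extend to two limited items unless $\mathrm P=\mathrm{NP}$. The reduction uses the counting argument of \cite[Proposition~4]{BBDJK}, with residues taking the place of differing valuations.

\begin{proposition}\label{prop:np}
\EEAG{} is strongly NP-hard with one unlimited and two limited items, even if values are non-negative and all agents have the same positive valuation on $R$.
\end{proposition}

\begin{proof}
Take a \textsc{Clique} instance with graph $(V,E)$ and clique size $\ell\ge2$, where $|E|>\binom\ell2$. Put $p=\ell+|E|-\binom\ell2$ and $d=p+2$. The pool has an unlimited item $u$ of value $d$, an item $r$ of value $1$ and supply $\ell$, and an item $r'$ of value $d-1$ and supply $|E|-\binom\ell2$. The agents are the vertices, the edges, and \emph{anchors} $b_0,\dots,b_p$. Gaps between anchors are $0$. For all $a\in V$ and $e\in E$, set
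\[
\gamma(a,b_0)=0,\quad\gamma(b_0,a)=-1,\quad\gamma(e,b_0)=d-1,\quad\text{and}\quad\gamma(a,e)=1-d\ \text{ if }a\in e.
\]
All other gaps are $-d$. All numbers are polynomially bounded.

Given an $\ell$-clique, give $r$ to each of its vertices, $u$ to each of its edges, and $r'$ to each other edge. The listed gaps are respected. So are the others, as every added bundle is worth between $0$ and $d$.

Conversely, let $\rho$ resolve envy. All anchors receive the same value. One of them gets no limited copy, so this value is a multiple of $d$. Let $x_a$ be the value of $\rho_a$ minus the anchors' value. Then $x_a\in\{0,1\}$ for vertices and $x_e\in\{d-1,d\}$ for edges. An agent with $i$ copies of $r$ and $j$ copies of $r'$ has $x\equiv i-j\pmod d$, where $i,j\le d-2$. Thus $x_a=1$ requires a copy of $r$, and $x_e=d-1$ requires a copy of $r'$. It follows that at least $\binom\ell2$ edges have $x_e=d$. All their endpoints have $x_a=1$, and there are at most $\ell$ such vertices. They form an $\ell$-clique.
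\end{proof}

\section{When Many Agents Disagree}\label{sec:disagree}

We now show that Corollary~\ref{cor:identical} fails for two valuations of the pool, unless $\mathrm{FPT}=\Wone$. In this section, the pool consists of an unlimited item $u$ and an item $r$ of supply $p$. The \emph{type} of agent $a$ is $(v_a(u),v_a(r))$, without scaling. We write $y_a$ and $z_a$ for the numbers of copies of $u$ and $r$ that $a$ receives.

\begin{theorem}\label{thm:w1}
Fix $\kappa\in\{0,1\}$. \EEAG{} with one unlimited and one limited item is \Wone-hard in $p$, even if every agent has type $(2,1)$ or $(\kappa,2)$ and all values, including those of the initial items, lie in $\{0,1,2\}$.
\end{theorem}

For $\kappa=1$ there are no null agents, and for $\kappa=0$ there are no clashes within a class. So neither requirement in the definition of $\delta$ can be dropped from Theorem~\ref{thm:main}, unless $\mathrm{FPT}=\Wone$.

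\begin{proof}
We reduce from \textsc{Multicolored Clique}. Given a graph with vertex set $V_1\uplus\dots\uplus V_k$, it asks for a clique with one vertex in each part, and it is \Wone-hard in $k$~\cite{book}. We may assume that $k\ge2$, that no edge lies within a part, and that the set $E_{ij}$ of edges between $V_i$ and $V_j$ is nonempty for all $i<j$.

Let $p=k+\binom k2$. The edges and $p+1$ anchors $b_0,\dots,b_p$ are agents of type $(2,1)$. The vertices are agents of type $(\kappa,2)$. Gaps between anchors are $0$, and $\gamma(a,e)=0$ whenever vertex $a$ is an endpoint of edge $e$. List each set $E_{ij}$ as $e_1,\dots,e_N$ and put
\[
\gamma(e_1,b_0)=1,\qquad\gamma(e_{\ell+1},e_\ell)=-1\quad(\ell<N),\qquad\gamma(b_0,e_N)=-1.
\]
The remaining gaps from the first edge of a list are $-1$. All other gaps are $-2$. The initial values given by~\eqref{eq:realize} then lie in $\{0,1,2\}$.

Suppose that there is a multicolored clique. Give one copy of $r$ to each of its vertices and edges. Give one copy of $u$ to every other vertex, and to every edge that precedes the clique edge in its list. Everyone values every added bundle between $0$ and $2$, so all gaps $-2$ are respected. For type $(2,1)$, the values along a list are $2,\dots,2,1,0,\dots,0$, and the anchors receive nothing. Hence no edge or anchor is envious. A clique vertex has added value $2$ and envies nobody. Any other vertex holds $u$, while each of its edges holds $u$ or nothing. So envy is resolved.

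Conversely, consider an envy-resolving extension. The number $2y_b+z_b$ is the same for all anchors $b$. Some anchor has $z_b=0$, so this number equals $2\tau$ for an integer $\tau$. Put $x_a=2y_a+z_a-2\tau$ for every agent $a$. In each list,
\[
x_{e_1}\ge1,\qquad x_{e_{\ell+1}}\ge x_{e_\ell}-1,\qquad x_{e_N}\le1.
\]
Therefore the first edge $e$ of the list with $x_e\le1$ has $x_e=1$. Call it \emph{selected}. Then $z_e$ is odd and $y_e=\tau+(1-z_e)/2$. An endpoint $a$ of $e$ values the added bundle of $e$ at
\[
\kappa y_e+2z_e=\kappa\tau+2+(2-\kappa/2)(z_e-1)\ge\kappa\tau+2.
\]
Since $\gamma(b_0,a)=-2$, we have $x_a\le2$ and thus $y_a\le\tau+1$. If $z_a=0$, then $a$ values its own added bundle at no more than $\kappa\tau+1$ and envies $e$. Hence $z_a\ge1$.

The selected edges use at least $\binom k2$ copies of $r$, so they have at most $k$ endpoints altogether. These endpoints meet every part. They consequently consist of one vertex per part, and the selected edges join them into a clique.
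\end{proof}

Our last result shows that the exponent in Proposition~\ref{prop:xp} is optimal up to a constant factor. Its first step is the usual grouping argument for $k$-\textsc{Sum}; compare P\u{a}tra\c{s}cu and Williams~\cite{PW}.

\begin{theorem}\label{thm:eth}
Unless ETH fails, \EEAG{} has no $f(p)\cdot|I|^{o(p)}$-time algorithm for any function $f$. This holds for one unlimited and one limited item and non-negative values encoded in binary.
\end{theorem}

\begin{proof}
Take a 3-CNF formula with $m$ clauses in which every variable occurs. Form a universe from its variables, clauses, and literal occurrences. For each variable and truth value, create a set containing the variable and those of its occurrences that this value makes false. For each clause and each nonempty subset of its occurrences, create a set containing the clause and that subset. There are at most $13m$ sets, and some of them partition the universe if and only if the formula is satisfiable.

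Fix a constant $k$ and split the sets into $k$ groups of size at most $\lceil13m/k\rceil$. For every pairwise disjoint subfamily of a group, including the empty one, read the indicator vector of its union as a number in base $k+1$. This gives numbers $t_1,\dots,t_M$ with $M\le k2^{\lceil13m/k\rceil}$. Let $T$ be the number of the whole universe, so $0\le t_j\le T$. Adding $k$ of the numbers causes no carries. Thus the formula is satisfiable if and only if some $\xi\in\N^M$ has
\begin{equation}\label{eq:sum}
\textstyle\sum_j\xi_j=k\quad\text{and}\quad\sum_jt_j\xi_j=T.
\end{equation}

Let $p=3k$ and $K=kT+1$. For $\eta\in\{+1,-1\}$, put $e^\eta_j=K+\eta t_j>0$ and $G^\eta=kK+\eta T$. For each $j\in[M]$ and each sign $\eta$, create an agent $a^\eta_j$ of type $(1,e^\eta_j)$ and an agent $b^\eta_j$ of type $(1,0)$. Also create agents $c_1,\dots,c_M$ of type $(0,1)$. Set
\[
\gamma(b^\eta_j,a^\eta_j)=\gamma(c_j,a^\eta_j)=0,\qquad
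\gamma(a^\eta_{j+1},b^\eta_j)=0\quad(j<M),\qquad
\gamma(a^\eta_1,b^\eta_M)=G^\eta.
\]
All other gaps are $-2k(K+T)$.

Suppose that $\xi$ satisfies~\eqref{eq:sum}, so that $\sum_je^\eta_j\xi_j=G^\eta$. Give $\xi_j$ copies of $r$ to each of $a^{+1}_j$, $a^{-1}_j$, and $c_j$. Give $\sum_{i>j}e^\eta_i\xi_i$ copies of $u$ to each of $a^\eta_j$ and $b^\eta_j$. For the listed gaps, \eqref{eq:ef} holds with equality. Nobody values an added bundle above $2k(K+T)$, so the other gaps are respected as well.

Conversely, take an envy-resolving extension, and let $\xi^\eta_j$ be the number of copies of $r$ given to $a^\eta_j$. Sum~\eqref{eq:ef} over the listed pairs among $a^\eta_1,b^\eta_1,\dots,a^\eta_M,b^\eta_M$. The copies of $u$ cancel, and copies of $r$ held by the agents $b^\eta_j$ contribute non-positively. Hence
\begin{equation}\label{eq:ring}
\textstyle\sum_je^\eta_j\xi^\eta_j\ge G^\eta.
\end{equation}
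As $(k-1)(K+T)=kK-T-1<G^\eta$, this implies $\sum_j\xi^\eta_j\ge k$ for both signs. Moreover, $c_j$ needs at least $\max\{\xi^{+1}_j,\xi^{-1}_j\}$ copies of $r$. Only $3k$ copies exist, so $\xi^{+1}$ and $\xi^{-1}$ are the same vector $\xi$, and its entries sum to $k$. The two inequalities~\eqref{eq:ring} now give $\sum_jt_j\xi_j=T$.

For fixed $k$, the instance can be built in $\Oh((m2^{m/k})^{\alpha})$ time, where $\alpha$ is independent of $k$. An $f(p)|I|^{o(p)}$-time algorithm would therefore solve 3-SAT in $\Oh(2^{\varepsilon m})$ time for any $\varepsilon>0$, by choosing $k$ large enough.
\end{proof}

\section{Conclusion}

For additive valuations and no budget, the algorithm of Bentert et al.\ for unlimited supplies extends to any constant number of limited copies. It extends to a fixed-parameter algorithm in that number when the discord is constant, while two valuations of a two-item pool already make the problem \Wone-hard.

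Our lower bounds in Section~\ref{sec:disagree} place no bound on the discord, so it remains open whether \EEAG{} is FPT in $p+\delta$. Also, our algorithm for one limited item and a common pool valuation is polynomial in the supply rather than in its encoding length, and we do not know whether this can be avoided. Finally, it would be interesting to study mixed pools for agents with unequal entitlements.

\end{document}
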